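\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Mean-Field Control of Robotic Swarms via Blind Collision Avoidance at the Optimal Agent Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field control treats robots as points, and its solutions must be made collision-free before they can be flown. Cui, Li, Fabian and Koeppl proved that this preserves near-optimality for $N$ planar agents of radius $r=o(1/N)$, given a subroutine that knows all positions and separates the agents at decision times. We prove near-optimality in every dimension $d\ge2$ for $r=o(N^{-1/d})$, the largest range in which the mean-field value can be approached for all tasks. Our subroutine separates the agents at all real times and is blind: an agent uses its own waypoints, its index and a clock, and never senses or contacts another agent. We also determine the price of blindness. Position error $\varepsilon$ and mean velocity error $\eta\ge\varepsilon$ are achievable when $\varepsilon\eta\gtrsim rN^{1/d}$, and in large swarms this condition is necessary. As a consequence, for Lipschitz rewards of positions and velocities in two and three dimensions, the best blind subroutine has worst-case loss of exact order $N^{-1/(2d)}+(Nr^d)^{1/(2d)}$. The construction uses lattices from division algebras, and the converse is a Kakeya-type estimate.
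\end{abstract}

\section{Introduction}
Mean-field control (MFC) replaces a large cooperative swarm by the distribution of its agents. The resulting problem has a single decision maker and can be solved by reinforcement learning \cite{carmona,gu}. For point agents, the cost of this replacement is well understood. Motte and Pham \cite{motte} gave rates in discrete time. In continuous time, Munoz \cite{munoz} recently proved the optimal rate conjectured by Daudin, Delarue and Jackson \cite{daudin}, and Kalise et al.\ \cite{kalise} obtained long-time guarantees for feedback stabilization. These results allow agents to overlap.

For agents of radius $r>0$, Cui et al.\ \cite{cui} proposed to follow each MFC decision by a collision avoidance subroutine. Their Theorem~2 shows near-optimality in the plane, and its proof requires $r=o(1/N)$. The subroutine uses all positions and moves each agent by up to $4Nr$. The motion between decision times is not analyzed, and no rate is given. Other works impose safety constraints on the distribution \cite{jusup,gao}, though such constraints differ from the exclusion of hard disks \cite{maury}. Methods that do separate individual bodies usually plan centrally \cite{demaine} or observe nearby agents \cite{khatib,sharma,rlss}. Closest in spirit to our method are the preset conflict-free schedules for road grids in rhythmic traffic control \cite{lin}, and the user-specific schedules for channel access without feedback \cite{massey}.

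In this work, we show that much larger agents can be handled with no information about other agents at all. The relevant length is
\[
 h=rN^{1/d},
\]
which is, up to a constant, the size of the swarm when tightly packed. Our agents travel on a fixed timetable of straight lines, in seats reserved for their index, and change lines during short synchronized breaks. The difficulty is that the timetable must offer every velocity near every point, while lines of different velocities must stay far apart. We obtain it from matrix lattices with non-vanishing determinant, familiar from space-time coding \cite{sethuraman,oggier}, by the cut-and-project method \cite{meyer}. Non-colliding uniform motions in the plane correspond to cylinder packings, see \cite{kuperberg,benjamini}.

We make three contributions. (i) We extend the guarantee of \cite{cui} from $r=o(1/N)$ to $h\to0$, which in the plane means $r=o(N^{-1/2})$. It holds with a blind subroutine, in continuous time, with explicit rates, and against all centralized policies (Theorem~\ref{thm:main}). (ii) We find the trade-off between position and velocity error for blind subroutines (Theorems~\ref{thm:track} and~\ref{thm:kakeya}). (iii) We show that the condition $h\to0$ is necessary, and that the collision terms in our rates, $h$ for position rewards and $\sqrt h$ for velocity rewards, are optimal (Theorem~\ref{thm:sharp}). To our knowledge, no guarantee for MFC with collision avoidance that uses neither sensing nor communication was known before.

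\section{Swarm model}
We use the model of \cite{cui} in dimension $d\ge2$, and add the motion between decision times.

\subsection{Finite swarm model}
Let $B_a\subset\R^d$ be the closed ball of radius $a$ around $0$. The action space $\U\subset\R^d$ is compact. The state space $\X$ is compact and convex with $B_\rho\subset\X\subset B_{\rho'}$ for some $0<\rho\le1$. This includes the square for which the subroutine of \cite{cui} is justified. Constants $c,C>0$ depend only on $d,\rho,\rho'$ and may change from line to line.

Each of $N\ge2$ agents has waypoints
\begin{equation}\label{eq:dyn}
 x^i_0\sim\mu_0,\qquad x^i_{t+1}=\Phi(x^i_t,u^i_t,\xi^i_t),\qquad \Phi(x,u,\xi)=\operatorname{proj}_{\X}(x+u+\xi).
\end{equation}
The initial states are independent. The noise variables $\xi^i_t$ are i.i.d.\ with an arbitrary law, and independent of the past and of the current actions. We choose the unit of length so that every step has length at most $1$. The unit $\operatorname{diam}\X$ always works, and without noise so does $\max_{u\in\U}|u|$.

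A \emph{joint policy} $\psi$ is any measurable, possibly randomized rule that selects all actions from the history of the whole swarm. An \emph{open-loop policy} $\pi=(\pi_t)_{t\ge0}$ is a sequence of Markov kernels from $\X$ to $\U$, from which each agent independently samples $u^i_t\sim\pi_t(x^i_t)$. No continuity of policies is assumed.

A \emph{reference} is a path $[0,\infty)\to\X$ that is affine on each interval $[t,t+1]$, $t\in\mathbb N_0$, with speed at most $1$. Interpolating the waypoints gives references $x=(x^1,\dots,x^N)$. For any $2$-Lipschitz paths $y=(y^1,\dots,y^N)$ in $\X$, put
\[
 \mu^y_t=\frac1N\sum_{i}\delta_{y^i(t)},\qquad
 \nu^y_s=\frac1N\sum_{i}\delta_{(y^i(s),\dot y^i(s))},
\]
and, for a discount factor $\gamma\in(0,1)$,
\begin{equation}\label{eq:return}
 \mathcal J(y)=\sum_{t=0}^\infty\gamma^t\Big[R(\mu^y_t)+\int_t^{t+1}G_s(\nu^y_s)\dd s\Big].
\end{equation}
The objective of the point swarm is $J^N(\psi)=\E\mathcal J(x)$. We write $W$ for the $1$-Wasserstein distance, where $\X\times B_2$ carries the sum of the two Euclidean metrics.

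\begin{assumption}\label{ass}
The rewards $R\colon\mathcal P(\X)\to\R$ and $G\colon[0,\infty)\times\mathcal P(\X\times B_2)\to\R$ are bounded and measurable. With respect to $W$, the map $R$ has modulus of continuity $\omega_R$, and every $G_s$ has modulus $\omega_G$. Both moduli are continuous, concave, nondecreasing and zero at zero.
\end{assumption}

\begin{remark}
By compactness, every continuous $R$ has such a modulus, so $G=0$ is the setting of \cite{cui}. The term $G$ can charge for avoidance maneuvers. For example, $G_s(\nu)=-\int|w|\,\nu(\mathrm da,\mathrm dw)$ measures the distance actually flown.
\end{remark}

\subsection{Mean-field swarm model}
Under an open-loop policy $\pi$, let $\mu_t$ be the law of $x^1(t)$ and $\nu_s$ the law of $(x^1(s),\dot x^1(s))$. The MFC objective $J(\pi)$ is \eqref{eq:return} with these laws in place of the empirical ones, and $J^*=\sup_\pi J(\pi)$. Policies $\pi_t(x,\mu)$ with mean-field feedback achieve nothing more, because the deterministic $\mu_t$ can be substituted for $\mu$.

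Let $\alpha_2=\sqrt{\log N/N}$ and $\alpha_k=N^{-1/k}$ for $k\ge3$. For independent, not necessarily identically distributed $Z_1,\dots,Z_N$ in a bounded subset of $\R^k$,
\begin{equation}\label{eq:sample}
 \E W\Big(\frac1N\sum_i\delta_{Z_i},\frac1N\sum_i\operatorname{Law}(Z_i)\Big)\le C\alpha_k,
\end{equation}
where the constant depends on $k$ and the diameter of the set. Indeed, \cite[Theorem~3]{bobkov} gives this bound for the distance to the empirical measure of an independent copy of $(Z_i)_i$, and \eqref{eq:sample} follows by Jensen's inequality.

We first record the approximation property for point agents. It is of a known type \cite{motte}, and its second half is a discrete-time version of the recoupling argument in \cite{munoz}.

\begin{proposition}\label{prop:point}
Under Assumption~\ref{ass}, all open-loop policies $\pi$ and joint policies $\psi$ satisfy $|J^N(\pi)-J(\pi)|\le E_N$ and $J^N(\psi)\le J^*+E_N$, where
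\[
 E_N=\frac1{1-\gamma}\Big[\omega_R\Big(\frac{C\alpha_d}{1-\gamma}\Big)+\omega_G\Big(\frac{C\alpha_{2d}}{1-\gamma}\Big)\Big].
\]
\end{proposition}
\begin{proof}
Under $\pi$ the references are i.i.d., so the first claim follows from \eqref{eq:sample} and concavity of the moduli.

For the second claim, let $\chi\in\mathcal P(\X\times\U)$, $(a,u)\sim\chi$ and $a'=\Phi(a,u,\xi)$. Denote by $S(\chi)$ the law of $a'$ and by $S_s(\chi)$, $0<s<1$, the law of $((1-s)a+sa',a'-a)$. For fixed $(u,\xi)$, these two variables are $1$-Lipschitz and $3$-Lipschitz in $a$, respectively. Under $\psi$, put $\chi_t=\frac1N\sum_i\delta_{(x^i_t,u^i_t)}$ and
\[
 D_t=W(\mu^x_0,\mu_0)+\sum_{k<t}W(\mu^x_{k+1},S(\chi_k)),\qquad
 D'_t=\int_0^1W(\nu^x_{t+s},S_s(\chi_t))\dd s.
\]
Applying \eqref{eq:sample} conditionally on the current states and actions gives $\E D_t\le C(t+1)\alpha_d$ and $\E D'_t\le C\alpha_{2d}$.

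Fix a realization. We construct an open-loop policy $\bar\pi$ whose laws satisfy $W(\bar\mu_t,\mu^x_t)\le D_t$, starting from $\bar\mu_0=\mu_0$. Given $\bar\mu_t$, glue an optimal coupling of $\bar\mu_t$ and $\mu^x_t$ to $\chi_t$. This gives a triple $(\bar a,a,u)$ with $\bar a\sim\bar\mu_t$ and $(a,u)\sim\chi_t$. Let $\bar\pi_t$ be the conditional law of $u$ given $\bar a$. Using the same noise for $\bar a$ and $a$, we find
\[
 W(\bar\mu_{t+1},S(\chi_t))\le D_t,\qquad W(\bar\nu_{t+s},S_s(\chi_t))\le3D_t.
\]
The first inequality completes the induction. Since $J(\bar\pi)\le J^*$, every realization satisfies
\[
 \mathcal J(x)\le J^*+\sum_t\gamma^t\big[\omega_R(D_t)+\omega_G(3D_t+D'_t)\big].
\]
Take expectations and apply Jensen's inequality with the weights $(1-\gamma)\gamma^t$. The claim follows from $\sum_t(1-\gamma)\gamma^t(t+1)=1/(1-\gamma)$ and $\alpha_d\le C\alpha_{2d}$.
\end{proof}

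\section{Methodology}
A \emph{subroutine} $F$ is a measurable map from $N$ references $x$ to $N$ paths $y$ in $\X$ that are $2$-Lipschitz and satisfy
\[
 |y^i(s)-y^j(s)|>2r\qquad\text{for all inputs, all }i\ne j\text{ and all real }s\ge0.
\]
For each integer $t\ge0$, the output on $[0,t]$ may depend only on the waypoints up to index $t$. As in \cite{cui}, the subroutine receives each waypoint after the noise has been added, and it also corrects the initial positions. We put $J^{N,F}(\psi)=\E\mathcal J(F(x))$.

We call $F$ \emph{blind} if $y^i=F_i(x^i)$ for all $i$. We say that $F$ has \emph{accuracy} $(\varepsilon,\eta)$ if, for all inputs and all $i$,
\[
 \sup_{s\ge0}|y^i(s)-x^i(s)|\le\varepsilon,\qquad
 \sup_{t\in\mathbb N_0}\int_t^{t+1}|\dot y^i(s)-\dot x^i(s)|\dd s\le\eta.
\]
Our subroutine has two ingredients: a timetable, and a rule for changing between its lines.

\subsection{Timetable}
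A pair $(p,q)$ stands for the uniform motion $\lambda\mapsto p+\lambda q$. We take $p$ and $q$ to be two columns of a matrix. The passage of time is then a column operation, which preserves determinants.

\begin{lemma}\label{lem:lines}
There is $\kappa=\kappa(d)\in(0,1]$ such that for all $0<\ell\le\tau$ there is a countable set $\mathcal L\subset\R^d\times\R^d$ with the following properties.
\begin{enumerate}
\item[(i)] For all $a\in\R^d$ and $w\in B_\tau$, some $(p,q)\in\mathcal L$ has $|p-a|\le\ell$ and $|q-w|\le\ell$.
\item[(ii)] Distinct $(p,q),(p',q')\in\mathcal L$ satisfy $|p-p'+\lambda(q-q')|\ge\kappa\ell^2/\tau$ for all $\lambda\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
There is a full-rank lattice in $\R^{d\times d}$ whose nonzero elements have nonzero integer determinant. For $d=2$, take the matrices
\[
 \begin{pmatrix}k_1+k_3\sqrt3&-k_2+k_4\sqrt3\\ k_2+k_4\sqrt3&k_1-k_3\sqrt3\end{pmatrix},\qquad k\in\Z^4.
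\]
The determinant is $k_1^2+k_2^2-3(k_3^2+k_4^2)$. If it vanishes, then $3$ divides $k_1,k_2$ and hence $k_3,k_4$, so $k=0$ by descent. For general $d$, the Albert--Brauer--Hasse--Noether classification provides a central division algebra $\mathcal D$ over $\mathbb Q$ with local invariants $1/d$ at $2$, $-1/d$ at $3$, and $0$ at all other places. It has dimension $d^2$, and $\mathcal D\otimes\R\cong\R^{d\times d}$ \cite[\S32]{reiner}. Any $\Z$-order in $\mathcal D$ becomes a full-rank lattice. The determinant restricts to the reduced norm, which is integral on the order and nonzero on $\mathcal D\setminus\{0\}$ \cite[\S\S9--10]{reiner}.

Rescale to a lattice $\Lambda$ with a basis whose Frobenius norms sum to $2$. Rounding coordinates in this basis moves any matrix to $\Lambda$ by a distance of at most $1$. Moreover, $|\det A|\ge\Delta$ on $\Lambda\setminus\{0\}$ for some $\Delta=\Delta(d)\in(0,1]$. Writing $A_k$ for the columns of $A$, set
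\[
 \mathcal L=\big\{(\ell A_1,\ell A_2):\ A\in\Lambda,\ |A_2|\le2\tau/\ell,\ |A_k|\le1\text{ for }3\le k\le d\big\}.
\]
Rounding the matrix $(a/\ell,w/\ell,0,\dots,0)$ proves (i). Two distinct pairs come from matrices with difference $M\in\Lambda\setminus\{0\}$. Hadamard's inequality gives
\[
 \Delta\le|\det(M_1+\lambda M_2,M_2,\dots,M_d)|\le|M_1+\lambda M_2|\cdot\frac{4\tau}{\ell}\cdot2^{d-2},
\]
which is (ii) with $\kappa=2^{-d}\Delta$.
\end{proof}

\subsection{Transfers}
Let $n=\lceil N^{1/d}\rceil$ and $H=6rn$, so that $6r\le H\le12h$. Give the agents distinct seats $a_i\in6r\{0,\dots,n-1\}^d$. The grids $\mathcal A_i=a_i+H\Z^d$ are pairwise disjoint subsets of $6r\Z^d$.

\begin{lemma}\label{lem:transfer}
Let $b>0$, and let each agent $i$ have a start and a goal in $\mathcal A_i$ at distance at most $b$. Then all agents can reach their goals in time $4db$, at speed at most $1$ and with mutual distances at least $3r$. The path of an agent does not depend on the starts and goals of the others.
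\end{lemma}
\begin{proof}
For each of the $2d$ signed coordinate vectors $e$, in a fixed order, run $\lfloor b/H\rfloor$ rounds of duration $2H$. Fix a coordinate vector $e'\perp e$. In a round, each agent whose remaining displacement has a positive $e$-component moves at constant speed along the polygon
\[
 0\ \to\ 3re'\ \to\ 3re'+He\ \to\ He,
\]
relative to its current position. The polygon has length $H+6r\le2H$. All other agents rest. After the last round every agent is at its goal, where it waits until time $4db$.

During a round, two moving agents, or two resting agents, differ by a constant nonzero element of $6r\Z^d$. Suppose that $i$ moves and $j$ rests. On the first and last edge, $i$ is within $3r$ of $\mathcal A_i$, hence at least $3r$ from $\mathcal A_j$. On the middle edge, their $e'$-coordinates differ by an odd multiple of $3r$.
\end{proof}

\subsection{Collision avoidance subroutine}
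We now alternate short transfers with long rides on the timetable.

\begin{theorem}\label{thm:track}
There is $C_0=C_0(d,\rho,\rho')\ge1$ with the following property. If $0<\varepsilon\le\eta\le1$ and $\varepsilon\eta\ge C_0h$, then there is a blind subroutine with accuracy $(\varepsilon,\eta)$. Its speed is at most $1+\eta$, and at most $1$ if $\varepsilon=\eta$.
\end{theorem}
\begin{proof}
We first ignore the boundary of $\X$, and consider references of speed at most $V\le1$. Divide time into slots of length $\tau=1/\lceil\eta/\varepsilon\rceil$, so that references are affine on each slot and $\varepsilon/2\le\eta\tau\le\varepsilon$. Put
\[
 \ell=\frac{\eta\tau}{100d},\qquad \sigma=20d\ell=\frac{\eta\tau}5,
\]
and take $\mathcal L$ from Lemma~\ref{lem:lines}. If $\varepsilon\eta\ge C_1h$ with $C_1=120\sqrt d\,(100d)^2/\kappa$, then
\begin{equation}\label{eq:scales}
 \ell\ge\frac{\kappa\ell^2}\tau\ge\frac{\kappa\varepsilon\eta}{2(100d)^2}\ge5\sqrt d\,H.
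\end{equation}
Let $[a]$ be the coordinatewise rounding of $a\in\R^d$ to $H\Z^d$, with a fixed rule for ties. Then
\begin{equation}\label{eq:round}
 [a]+a_i\in\mathcal A_i,\qquad |[a]+a_i-a|\le2\sqrt d\,H\le\ell/2.
\end{equation}

\emph{The rule.} Agent $i$ starts at $[x^i(0)]+a_i$. At the start $s_0$ of every slot we maintain
\begin{equation}\label{eq:inv}
 y^i(s_0)\in\mathcal A_i,\qquad |y^i(s_0)-x^i(s_0)|\le3\ell.
\end{equation}
Let $v$ be the velocity of $x^i$ in the slot. By the rounding in Lemma~\ref{lem:lines}(i), the agent selects $(p,q)\in\mathcal L$ with $|p-x^i(s_0)|\le\ell$ and $|q-\tau v|\le\ell$. It sets $P=[p]+a_i$ and $Q=[p+q]+a_i$. By \eqref{eq:round} and \eqref{eq:inv},
\[
 |P-y^i(s_0)|\le5\ell,\qquad |Q-x^i(s_0+\tau)|\le3\ell,\qquad |Q-P-\tau v|\le2\ell.
\]
During $[s_0,s_0+\sigma]$ the agent transfers to $P$, using Lemma~\ref{lem:transfer} with $b=5\ell$. During the rest of the slot it rides from $P$ to $Q$ at constant velocity. This restores \eqref{eq:inv}. The rule is measurable and blind, and uses no waypoint beyond the next one.

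\emph{Separation.} Lemma~\ref{lem:transfer} covers the transfers. During a ride, two agents that selected the same pair differ by $a_i-a_j$, which has length at least $6r$. When a fraction $\lambda$ of the ride has passed, each agent is within $2\sqrt dH$ of its point $p+\lambda q$, by \eqref{eq:round}. By Lemma~\ref{lem:lines}(ii) and \eqref{eq:scales}, agents that selected different pairs are therefore at least $\sqrt dH>2r$ apart.

\emph{Accuracy and speed.} In each slot,
\[
 \int_{s_0}^{s_0+\tau}|\dot y^i-v|\dd s\le2\sigma+|Q-P-(\tau-\sigma)v|\le3\sigma+2\ell\le0.61\,\eta\tau.
\]
Summing over the $1/\tau$ slots in $[t,t+1]$ bounds the velocity error by $\eta$. By \eqref{eq:inv}, the position error is at most $3\ell+0.61\eta\tau\le\eta\tau\le\varepsilon$. Transfers have speed at most $1$. Rides have speed at most
\[
 \frac{V\tau+2\ell}{\tau-\sigma}\le\frac{V+\eta/100}{1-\eta/5}.
\]
This is at most $1+\eta$, and at most $1$ if $V\le1-\eta/4$.

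\emph{The boundary.} Let $K=1+(1+\rho')/\rho$ and $C_0=K^2C_1$. Put $\varepsilon'=\varepsilon/K$, $\eta'=\eta/K$ and $\theta=\varepsilon'/\rho\le1$. Apply the rule with parameters $(\varepsilon',\eta')$ to $(1-\theta)x^i$, which has speed at most $V=1-\theta$. By convexity, the output lies in $(1-\theta)\X+\theta B_\rho\subset\X$. Its errors relative to $x^i$ are at most $\varepsilon'+\theta\rho'\le\varepsilon$ and $\eta'+\theta\le\eta$. If $\varepsilon=\eta$, then $\theta\ge\eta'$, so the speed is at most $1$.
\end{proof}

The subroutine does not depend on the policy, the initial distribution, the noise or the rewards. Combining it with MFC gives our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\sqrt{C_0h}\le\eta\le1$, and let $F$ be the blind subroutine of Theorem~\ref{thm:track} with $\varepsilon=C_0h/\eta$. Put
\[
 E=E_N+\frac{\omega_R(C_0h/\eta)+\omega_G(2\eta)}{1-\gamma}.
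\]
Then $|J^{N,F}(\pi)-J(\pi)|\le E$ for every open-loop policy $\pi$. If $J(\pi)\ge J^*-\delta$, then
\[
 J^{N,F}(\pi)\ge\max\{J^N(\psi),J^{N,F'}(\psi)\}-2E-\delta
\]
for every joint policy $\psi$ and every subroutine $F'$ of accuracy $(\varepsilon,\eta)$, blind or not. In particular, for $\eta=\sqrt{C_0h}$ the speed never exceeds $1$, and $E\to0$ whenever $N\to\infty$ and $r=o(N^{-1/d})$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:track} applies since $\varepsilon\le\eta$. Let $y$ be the output of any subroutine of accuracy $(\varepsilon,\eta)$. Coupling each agent with its reference gives $W(\mu^y_t,\mu^x_t)\le\varepsilon$ and $\int_t^{t+1}W(\nu^y_s,\nu^x_s)\dd s\le\varepsilon+\eta\le2\eta$. By concavity of $\omega_G$, every realization satisfies $|\mathcal J(y)-\mathcal J(x)|\le E-E_N$. Proposition~\ref{prop:point} now gives the first claim, and shows that $J^N(\psi)$ and $J^{N,F'}(\psi)$ are at most $J^*+E$. Since $J^{N,F}(\pi)\ge J^*-\delta-E$, the second claim follows. For $\eta=\sqrt{C_0h}$ we have $\varepsilon=\eta$, which gives the last one.
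\end{proof}

For Lipschitz rewards and fixed $\gamma$, the error is thus
\begin{equation}\label{eq:rates}
 E=O(\alpha_d+h)\quad\text{if $G=0$ and $\eta$ is fixed},\qquad
 E=O\big(N^{-1/(2d)}+\sqrt h\big)\quad\text{if }\eta=\sqrt{C_0h}.
\end{equation}
The first bound uses a speed margin $\eta$, as is also allowed in \cite{cui}. The second uses none.

In \cite{cui}, Lipschitz feedback policies act on the corrected positions, and the dynamics continue from there. The larger radii are admissible in that formulation as well.

\begin{corollary}\label{cor:feedback}
Let $G=0$, let $R$ be continuous, and choose units so that $\operatorname{diam}\X\le1$. Let $\Pi$ be a class of policies satisfying
\[
 W(\pi_t(a,\mu),\pi_t(a',\mu'))\le L\big(|a-a'|+W(\mu,\mu')\big)
\]
with a common $L$. Run $F$ with $\varepsilon=\eta=\sqrt{C_0h}$, actions $u^i_t\sim\pi_t(y^i(t),\mu^y_t)$ and waypoints $x^i_{t+1}=\Phi(y^i(t),u^i_t,\xi^i_t)$. If $N\to\infty$ and $r=o(N^{-1/d})$, then $\sup_{\pi\in\Pi}|\E\mathcal J(y)-J(\pi)|\to0$. Hence a maximizer of $J$ in $\Pi$ is $o(1)$-optimal in $\Pi$ for the collision-free swarm.
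\end{corollary}
\begin{proof}
The waypoints define references because $\operatorname{diam}\X\le1$. Let $T_t$ be the mean-field transition, so that $\mu_{t+1}=T_t(\mu_t)$. Coupling states and then actions optimally, with the same noise, shows that $T_t$ is $(1+2L)$-Lipschitz. Given the past, the new waypoints are independent with average law $T_t(\mu^y_t)$. By \eqref{eq:sample},
\[
 \E W(\mu^y_{t+1},\mu_{t+1})\le\varepsilon+C\alpha_d+(1+2L)\E W(\mu^y_t,\mu_t),
\]
and $\E W(\mu^y_0,\mu_0)\le\varepsilon+C\alpha_d$. Thus $\E|R(\mu^y_t)-R(\mu_t)|\to0$ for each $t$, uniformly over $\Pi$. As $R$ is bounded and $\gamma<1$, the claim follows.
\end{proof}

\section{Lower bounds}
In this section, we show that the trade-off in Theorem~\ref{thm:track} and the rates \eqref{eq:rates} are forced, and that blind agents need their indices.

\subsection{Position and velocity errors}
A blind agent must keep clear of every path that another agent might take. We show that the possible paths of one agent fill a large volume of space-time, by adapting C\'ordoba's $L^2$ argument for Kakeya sets \cite{cordoba}. Our paths need not be straight, so a maximal function is used to limit how long two of them can stay together.

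\begin{theorem}\label{thm:kakeya}
Let $F$ be blind and $0<\varepsilon\le\eta\le1$. Suppose that for each $z=(p,v)\in B_{\rho/2}\times B_{\rho/2}$, some input produces paths $y_{1,z},\dots,y_{N,z}$ with
\begin{equation}\label{eq:mean}
 \frac1N\sum_i\int_0^1|y_{i,z}(s)-p-sv|\dd s\le\varepsilon,\qquad
 \frac1N\sum_i\int_0^1|\dot y_{i,z}(s)-v|\dd s\le\eta.
\end{equation}
This holds in particular if $F$ has accuracy $(\varepsilon,\eta)$. Then
\[
 \varepsilon\cdot\max\{\eta,\beta_N\}\ge ch,\qquad\text{where }\beta_N=N^{-1/(d(d-1))}.
\]
\end{theorem}
\begin{proof}
The distances of two agents to any point sum to more than $2r$. Averaging over pairs of agents gives $r\le\varepsilon$. Consider the net
\[
 \mathcal N=(\varepsilon\Z^d\cap B_{\rho/2})\times(32\eta\Z^d\cap B_{\rho/2}).
\]
It has at least $c(\varepsilon\eta)^{-d}$ elements and at most $C\eta^{-d}$ different velocities.

For $z=(p,v)\in\mathcal N$, let $m_{i,z}(s)$ be the supremum of the averages of $|\dot y_{i,z}-v|$ over subintervals of $[0,1]$ containing $s$. The one-dimensional Hardy--Littlewood inequality states that $|\{m_{i,z}>\lambda\}|\le\frac2\lambda\int_0^1|\dot y_{i,z}-v|\dd s$ for $\lambda>0$. Define good times and tubes by
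\begin{align*}
 \Omega_{i,z}&=\{s\in[0,1]:\ |y_{i,z}(s)-p-sv|\le4\varepsilon,\ m_{i,z}(s)\le8\eta\},\\
 \mathcal T_{i,z}&=\{(s,a):\ s\in\Omega_{i,z},\ |a-y_{i,z}(s)|\le r\}.
\end{align*}
By \eqref{eq:mean}, Markov's inequality and the maximal inequality, $\sum_i|\Omega_{i,z}|\ge N/2$. Hence $g=\sum_{i}\sum_{z\in\mathcal N}\mathbf 1_{\mathcal T_{i,z}}$ satisfies
\begin{equation}\label{eq:L1}
 \int g\ge cN|\mathcal N|r^d.
\end{equation}
All tubes lie in $[0,1]\times B_6$. Since $F$ is blind, for $i\ne j$ the paths $y_{i,z}$ and $y_{j,z'}$ occur together for some input. Tubes of different agents are therefore disjoint.

It remains to bound overlaps for one agent. Fix $i$ and $z$, and let $z'=(p',v')\in\mathcal N$. If $\mathcal T_{i,z}$ and $\mathcal T_{i,z'}$ meet at time $s$, then $|p-p'+s(v-v')|\le8\varepsilon+2r\le10\varepsilon$. For given $v'$, the point $p'$ thus lies within $10\varepsilon$ of a fixed segment of length $|v-v'|$. This leaves at most $C(1+|v-v'|/\varepsilon)$ choices. In particular, the tubes with $v'=v$ have total overlap at most $Cr^d$ with $\mathcal T_{i,z}$.

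If $v'\ne v$, then $|v-v'|\ge32\eta\ge\varepsilon$, so there are at most $C|v-v'|/\varepsilon$ choices of $p'$. Suppose that the two tubes meet at times $s<s'$, and let $f=y_{i,z}-y_{i,z'}$. Both maximal functions are at most $8\eta$ at $s$, so
\[
 4r\ge|f(s')-f(s)|\ge(s'-s)\big(|v-v'|-16\eta\big)\ge\tfrac12(s'-s)|v-v'|.
\]
It follows that $|\mathcal T_{i,z}\cap\mathcal T_{i,z'}|\le Cr^{d+1}/|v-v'|$. Each $v'\ne v$ thus contributes total overlap at most $Cr^{d+1}/\varepsilon$. Summing over $v'$, $z$ and $i$ gives
\begin{equation}\label{eq:L2}
 \int g^2\le CN|\mathcal N|r^d\Big(1+\frac r{\varepsilon\eta^d}\Big).
\end{equation}
By the Cauchy--Schwarz inequality on $[0,1]\times B_6$, we have $(\int g)^2\le C\int g^2$. With \eqref{eq:L1}, \eqref{eq:L2} and $|\mathcal N|\ge c(\varepsilon\eta)^{-d}$, this yields
\[
 Nr^d\le C\big((\varepsilon\eta)^d+r\varepsilon^{d-1}\big).
\]
So either $\varepsilon\eta\ge ch$, or $\varepsilon\ge crN^{1/(d-1)}=ch/\beta_N$.
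\end{proof}

For $\eta\ge\beta_N$, the condition of Theorem~\ref{thm:track} is therefore necessary up to a constant.

\subsection{Rewards}
We now fix the subroutine first and the task second, and then allow the best joint policy for both. Let $\Gamma_R(F)$ be the supremum of $J^*-\sup_\psi J^{N,F}(\psi)$ over all $\mu_0$ and all $1$-Lipschitz $R$, with $G=0$. Define $\Gamma_G(F)$ in the same way with $R=0$ and $1$-Lipschitz $G_s$.

\begin{theorem}\label{thm:sharp}
Consider \eqref{eq:dyn} without noise and with $B_\rho\subset\U\subset B_1$.
\begin{enumerate}
\item[(i)] For $\mu_0=\delta_0$, $R(\mu)=-\int|a|\,\mu(\mathrm da)$ and $G=0$, all subroutines and joint policies satisfy $J^*-J^{N,F}(\psi)\ge h/(6(1-\gamma))$.
\item[(ii)] Every subroutine satisfies $\Gamma_R(F)\ge c(N^{-1/d}+h)$.
\item[(iii)] Let $h\le1$, and let $d\in\{2,3\}$ or $h\ge\beta_N^2$. Then every blind subroutine satisfies $\Gamma_G(F)\ge c(N^{-1/(2d)}+\sqrt h)$.
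\end{enumerate}
\end{theorem}
\begin{proof}
(i) Here $J^*=0$. Let $m$ be the mean distance of a collision-free configuration to $0$. As before, $m\ge r$. At least $N/2$ agents lie in $B_{2m}$, and their disjoint bodies lie in $B_{3m}$. Hence $Nr^d/2\le(3m)^d$, and $m\ge h/6$.

(ii) We use the quantization obstruction, as in \cite{daudin}. Let $R(\mu)$ be the $W$-distance from $\mu$ to the measures supported on at most $N$ points. This reward is nonnegative, $1$-Lipschitz and zero for every finite swarm. Let $\mu_0$ be uniform on $B_{\rho/2}$. Any $N$ balls of radius $cN^{-1/d}$ carry at most half of its mass, so $J^*\ge R(\mu_0)\ge cN^{-1/d}$. Together with (i), this proves (ii).

(iii) Write $\Gamma=\Gamma_G(F)$. Let $G_s$ be the analogous distance on $\mathcal P(\X\times B_2)$. Let $x_0$ and the first action $u_0$ be independent and uniform on $B_{\rho/2}$. For $0<s<1$, the pair $(x_0+su_0,u_0)$ has density at most $C$ on $\R^{2d}$. As in (ii), we get $\Gamma\ge cN^{-1/(2d)}$.

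It remains to show $\Gamma\ge c\sqrt h$, and we may assume $2\Gamma\le1$. For $p,v\in B_{\rho/2}$, take $\mu_0=\delta_p$ and
\[
 G_s(\nu)=-\mathbf 1_{\{s<1\}}\int\big(|a-p-sv|+|w-v|\big)\,\nu(\mathrm da,\mathrm dw).
\]
The action $v$ attains $J^*=0$. By the definition of $\Gamma$, some joint policy has expected return at least $-2\Gamma$, and so some realization has return at least $-2\Gamma$. Thus \eqref{eq:mean} holds with $\varepsilon=\eta=2\Gamma$, and Theorem~\ref{thm:kakeya} gives $\Gamma\max\{\Gamma,\beta_N\}\ge ch$. If $d\le3$, then $\beta_N\le N^{-1/(2d)}\le C\Gamma$. Otherwise $\beta_N\le\sqrt h$ by assumption. In both cases $\Gamma\ge c\sqrt h$.
\end{proof}

By (i), no subroutine approaches the MFC value for all tasks unless $r=o(N^{-1/d})$. By (ii) and \eqref{eq:rates}, sensing and communication do not improve the worst-case collision term for position rewards. By (iii) and \eqref{eq:rates}, for $d\in\{2,3\}$, $C_0h\le1$ and fixed $\gamma$,
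\[
 \inf_{F\text{ blind}}\Gamma_G(F)\asymp N^{-1/(2d)}+(Nr^d)^{1/(2d)}.
\]

\subsection{Agents without indices}
Finally, suppose that all agents run the same open-loop policy and the same blind rule, with independent private randomness and no index. They can draw indices uniformly from $\{1,\dots,N'\}$, where $N'=\lceil N^2/\zeta\rceil$, and run the subroutine built for $N'$ agents. The indices are distinct with probability at least $1-\zeta$. If $N^2r^d\to0$ and $\zeta\to0$ slowly enough, then both the tracking errors and the probability of ever colliding tend to zero.

Conversely, the positions of such agents at time $0$ are i.i.d. For $r\le1$, partition $\X$ into $M\le Cr^{-d}$ cells of diameter at most $2r$. By the birthday bound, the agents occupy distinct cells with probability at most $\exp(-N(N-1)/(2M))$. A vanishing collision probability therefore forces $N^2r^d\to0$. In the plane, blind agents without indices thus reach exactly the range $r=o(1/N)$ of \cite{cui}, and indices enlarge it to $r=o(N^{-1/2})$.

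\section{Conclusion}
We have shown that MFC solutions can be flown without collisions and with vanishing loss whenever the total volume of the agents vanishes, and that an index and a clock can replace all sensing and communication between agents. The resulting rates are optimal up to constants, with two exceptions. For planar position rewards, our bounds on the sampling term differ by $\sqrt{\log N}$. For velocity rewards with $d\ge4$, optimality is shown only for $h\ge\beta_N^2$.

Our results are theoretical, and the constants are large. Position errors up to $b$ and clock offsets up to $b'$ do not affect separation if the subroutine is built for the radius $r+b+2b'$, but an agent that breaks down in flight cannot be avoided blindly. The transfers also rely on the instantaneous velocity changes of the first-order model. It remains open which trade-off holds under bounded acceleration, or when the velocity error is measured uniformly in time.

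\end{document}
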